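# NECESSARY AND SUFFICIENT CONDITIONS FOR METRICITY OF $\phi$-DIVERGENCES

Claude

*Autonomous unpublished manuscript*

Abstract: The error of a histogram-type density estimate consists of an error in the quantized model and an error of quantization. To combine the two in a $\phi$-divergence, Hobza assumed that some power of the divergence is a metric. Divergences with this property have been collected since the work of Csiszár and Fischer (1962), by means of examples and sufficient conditions.

This paper characterizes them. Some power of a $\phi$-divergence is a metric if and only if the divergence is symmetric, $\phi$ is finite and Hölder continuous at $0$, and $\phi(t^2)=O(\phi(t))$ for $t\to1$. If the power $\alpha$ is a metric, then it is within a factor 20 of an $L_{1/\alpha}$-distance. Some continuous strictly increasing function of the divergence is a metric if and only if the divergence is symmetric and bounded. The only length metrics obtained in this way are the multiples of the total variation and of the Bhattacharyya angle. On spaces with infinitely many events we also find all continuous positive definite functions of all $\phi$-divergences. The triangle inequalities extend to the Hirche–Tomamichel divergences of density matrices.

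Keywords: Divergences of Csiszár, Metric divergences, Triangle inequality, Length metrics, Positive definite kernels, Barron density estimate.

## 1. DEFINITIONS AND BASIC FACTS

Let $(\mathcal X,\mathcal A)$ be a measurable space containing an event $E\neq\emptyset,\mathcal X$, and let $\mathbb P$ be the set of all probability distributions on it. Throughout, $\phi$ is finite and convex on $(0,\infty)$, it is not affine in any neighborhood of $1$, and $\phi(1)=0$. Adding a multiple of $t-1$ does not change the divergence, so we normalize the one-sided derivatives by
$$\phi'_+(1)=-\phi'_-(1)=k\ge0 .$$
Then $\phi(t)\ge k|t-1|$. The adjoint function $\phi^*(t)=t\phi(1/t)$ is normalized in the same way. The values $\phi(0)$ and $\phi^*(0)$ are understood as limits, and $M=\phi(0)+\phi^*(0)\in(0,\infty]$.

If $P,Q\in\mathbb P$ have densities $f,g$ with respect to a $\sigma$-finite measure $\lambda$, their *$\phi$-divergence* is
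$$D_\phi(P,Q)=\int \ell(f,g)\,\mathrm d\lambda,\qquad \ell(x,y)=y\,\phi(x/y), \tag{1}$$
where $\ell(x,0)=x\phi^*(0)$ and $\ell(0,0)=0$. The function $\ell$ is convex and positively homogeneous, and it vanishes on the diagonal. It is continuous on $[0,\infty)^2$ if $M<\infty$, and positive off the diagonal if $\phi=\phi^*$.

We use the following standard facts (Liese and Vajda, 2006). The divergence is jointly convex, vanishes only for $P=Q$, and does not increase under quantization. Further, $D_{\phi^*}(P,Q)=D_\phi(Q,P)$. If $M<\infty$, then $D_\phi\le MV$, where $V(P,Q)=\sup_A|P(A)-Q(A)|$ is the *total variation*. The *Bhattacharyya angle* is $\arccos\int\sqrt{fg}\,\mathrm d\lambda$.

A *gauge* is a continuous strictly increasing function $\Psi:[0,M]\to[0,\infty]$ with $\Psi(0)=0$. A *length metric* is a metric in which the distance of any two points is the infimum of the lengths of curves joining them. A metric is *Hilbertian* if it embeds isometrically in a Hilbert space.

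Most of our necessary conditions come from two-point distributions. Fix one point in $E$ and one outside $E$, and let $P_u$ give them the masses $u$ and $1-u$. Put
$$b(u,v)=D_\phi(P_u,P_v)=\ell(u,v)+\ell(1-u,1-v).$$
For $\varepsilon\to0_+$ we have $\ell(1-\varepsilon x,1-\varepsilon y)/\varepsilon\to k|x-y|$ uniformly for bounded $x,y\geq 0$. Therefore
$$b(\varepsilon x,\varepsilon y)/\varepsilon\ \longrightarrow\ L(x,y)=\ell(x,y)+k|x-y|. \tag{2}$$
The function $L$ is generated as in (1) by $\bar\phi(t)=\phi(t)+k|t-1|$, and $\phi\le\bar\phi\le2\phi$. By (2), $D_\phi$ is symmetric if and only if $\phi=\phi^*$.

## 2. KNOWN RELATED METRIC RESULTS

Csiszár and Fischer (1962) found metric powers of the divergences generated by $1+t-t^s-t^{1-s}$, $0<s<1$. Kafka, *et al.* (1991) proved that $D_\phi^\alpha$ is a metric if $\phi=\phi^*$, $0<\alpha\le1$, and
$$h(t)=\frac{\phi(t)^\alpha}{1-t^\alpha} \tag{3}$$
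is nondecreasing on $(0,1)$. They also bounded the possible exponents when $\phi$ has power asymptotics at $0$ and $1$.

Further metric divergences, including that of Jensen and Shannon, were found in (Endres and Schindelin, 2003; Österreicher and Vajda, 2003; Vajda, 2009; De Ponti, 2020). Symmetry and boundedness are known to be necessary, and for nonnegative measures the problem reduces to an inequality in two variables; see (De Ponti, 2020). Khosravifard, *et al.* (2007) settled the exponent $\alpha=1$, which admits only the multiples of $V$. We know of no earlier characterization of the functions $\phi$ for which a suitable exponent exists.

Fuglede (2005) described the homogeneous negative definite kernels on the half-line, and thereby the divergences whose square root is Hilbertian. Hein and Bousquet (2005) used this description to construct kernels on distributions. Schoenberg (1942) found the positive definite functions on the Hilbert sphere, which is the geometry of the Hellinger divergence. For density matrices, Virosztek (2021) and Sra (2021) proved that the square root of the quantum Jensen–Shannon divergence is a metric.

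Hobza (n.d.) proved consistency of the Barron estimator in reduced $\phi$-divergences, and passed to the non-reduced ones under the assumption that a power of $D_\phi$ is a metric. We return to this result in Section 3.6.

## 3. NEW METRIC RESULTS

The following conditions are imposed on both functions $\theta=\phi$ and $\theta=\phi^*$.

***H*-assumption:** $\theta(0)<\infty$, and $\theta(0)-\theta(t)=O(t^\beta)$ for $t\to0_+$ and some $\beta>0$.

**$\Delta$-assumption:** There is a constant $C_0$ such that $\theta(t^2)\le C_0\,\theta(t)$ for $0<t<1$.

If $\phi=\phi^*$ and $M<\infty$, the $\Delta$-assumption says only that $\phi(t^2)=O(\phi(t))$ for $t\to1$.

### *3.1 Powers of divergences*

The first result does not require symmetry, and infinite values are allowed in (4).

**Theorem 1** *The following statements are equivalent.*

*(i) For some $\alpha>0$ and all $P,Q,R\in\mathbb P$,*
$$D_\phi(P,Q)^\alpha\le D_\phi(P,R)^\alpha+D_\phi(R,Q)^\alpha. \tag{4}$$

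*(ii) The H-assumption and the $\Delta$-assumption hold.*

*(iii) There are constants $0<\beta\le1\le C$ such that both $\theta=\phi$ and $\theta=\phi^*$ satisfy*
$$\theta(t^2)\le(1+Ct^\beta)\,\theta(t),\qquad 0<t<1. \tag{5}$$

*Under (iii), inequality (4) holds for every $0<\alpha\le\beta/C$. In particular, some power of $D_\phi$ is a metric if and only if $\phi=\phi^*$ and (ii) holds.*

*Proof.* (i) $\Rightarrow$ (ii). Decreasing $\alpha$ preserves (4), so let $\alpha\le1$. Apply (4) to $P=P_{\varepsilon st}$, $R=P_{\varepsilon s}$ and $Q=P_\varepsilon$. By (2),
$$\bar\phi(st)^\alpha\le\bar\phi(s)^\alpha+s^\alpha\bar\phi(t)^\alpha,\qquad 0<s,t<1. \tag{6}$$
Since $\bar\phi(t)\le\bar\phi(st)$, this gives $(1-s^\alpha)\bar\phi(t)^\alpha\le\bar\phi(s)^\alpha$. Letting $t\to0$, we obtain $\bar\phi(0)<\infty$ and
$$\bar\phi(s)\ge\bar\phi(0)(1-s^\alpha)^{1/\alpha}\ge\bar\phi(0)(1-s^\alpha/\alpha).$$
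Hence $\phi(0)-\phi(s)\le\bar\phi(0)s^\alpha/\alpha$. The choice $s=t$ in (6) gives $\phi(t^2)\le2^{1+1/\alpha}\phi(t)$. The same argument applies to $\phi^*$, which also satisfies (4).

In the two remaining implications $\theta(t)=0$ implies $\theta(t^2)=0$ for $t<1$. Thus $\theta$ is either identically zero or positive on $(0,1)$. The inequalities needed for $\theta$ are trivial in the first case, so we assume the second.

(ii) $\Rightarrow$ (iii). We may take $\beta\le1$. For $t\ge1/2$, inequality (5) holds with $C=2C_0$. For $t<1/2$ it follows from
$$\theta(t^2)-\theta(t)\le\theta(0)-\theta(t)=O(t^\beta),\qquad \theta(t)\ge\theta(1/2)>0.$$

(iii) $\Rightarrow$ (i). Let $\alpha\le\beta/C$. At every point of differentiability in $(0,1)$, convexity and (5) give
$$-\theta'(t)\,(t-t^2)\le\theta(t^2)-\theta(t)\le Ct^\beta\theta(t).$$
Convexity of $x\mapsto t^{-x}$ gives
$$t^{-\alpha}-1\le\frac\alpha\beta\,(t^{-\beta}-1)\le\frac{1-t}{Ct^\beta}.$$
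Let $h$ be the function (3) formed with $\theta$. It is locally Lipschitz, and the last two inequalities show that almost everywhere
$$(\ln h)'(t)=\frac\alpha t\left(\frac{t\theta'(t)}{\theta(t)}+\frac1{t^{-\alpha}-1}\right)\ge0 .$$
So $h$ is nondecreasing, and in particular $\theta(0)<\infty$.

The rest is the argument of Kafka, *et al.* (1991). We have
$$\theta(st)^\alpha=h(st)\left[(1-s^\alpha)+s^\alpha(1-t^\alpha)\right]\le\theta(s)^\alpha+s^\alpha\theta(t)^\alpha .$$
By homogeneity and continuity,
$$\ell(x,z)^\alpha\le\ell(x,y)^\alpha+\ell(y,z)^\alpha$$
for $x\le y\le z$ (take $\theta=\phi$) and for $x\ge y\ge z$ (take $\theta=\phi^*$). If $y$ is not between $x$ and $z$, then convexity gives $\ell(x,z)\le\max\{\ell(x,y),\ell(y,z)\}$. The Minkowski inequality in $L_{1/\alpha}(\lambda)$ now yields (4). $\square$

Thus the sufficient condition of Kafka, *et al.* becomes necessary when the exponent is left free. The answer is the same on all observation spaces, including the two-point one.

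Neither assumption in (ii) can be omitted. The functions
$$\sum_{j\ge2}2^{-j}\left(1+t-t^{1/j}-t^{1-1/j}\right)\qquad\text{and}\qquad(1+t)\exp\left(-\frac{2(1+t)}{|1-t|}\right)$$
generate bounded symmetric divergences. The first violates only the H-assumption and the second only the $\Delta$-assumption, so no power of either divergence is a metric.

### *3.2 The structure of metric powers*

Theorem 1 does not give the largest exponent. We now determine the admissible exponents when $D_\phi^\alpha$ is only required to be equivalent to a metric, and we describe the resulting metrics. No power $\alpha>1$ is a metric, as is seen by dividing the segment from $P$ to $Q$ into many equal parts and using $D_\phi\le MV$.

For $0<\alpha\le1$ and a finite measure $\nu$ on $[0,\infty)$ define
$$S_{\alpha,\nu}(P,Q)=\left(\iint\left|f^{\alpha(1+i\omega)}-g^{\alpha(1+i\omega)}\right|^{1/\alpha}\mathrm d\lambda\,\mathrm d\nu(\omega)\right)^{\alpha}, \tag{7}$$
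where the powers of $0$ are $0$. This is a distance in the complex space $L_{1/\alpha}(\lambda\otimes\nu)$. By homogeneity it does not depend on $\lambda$.

**Theorem 2** *Let $\phi=\phi^*$ and $0<\alpha\le1$. The following statements are equivalent.*

*(i) $d\le D_\phi^\alpha\le\Lambda d$ for some metric $d$ on $\mathbb P$ and some constant $\Lambda$.*

*(ii) The function (3) satisfies $h(s)\le B\,h(t)$ for $0<s\le t<1$ and some constant $B$.*

*(iii) $S_{\alpha,\nu}\le D_\phi^\alpha\le\Gamma S_{\alpha,\nu}$ for some finite measure $\nu$ and some constant $\Gamma$.*

*One can take $B=2^{1+\alpha}\Lambda$ and $\Gamma=4(1+B^{1/\alpha})^\alpha$. In particular, if $D_\phi^\alpha$ is a metric, then (iii) holds with $\Gamma=20$, and with $\Gamma=12$ when $\alpha=1/2$.*

The construction combines the spirals of Fuglede (2005) with a mixing over scales, of the kind used by Bretagnolle and Dacunha-Castelle (1969) to embed Orlicz spaces.

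*Proof.* The implication (iii) $\Rightarrow$ (i) is clear.

(i) $\Rightarrow$ (ii). Apply the triangle inequality for $d$ along the chain $P_{\varepsilon t^j}$, $0\le j\le n$. By (2),
$$\bar\phi(t^n)^\alpha\le\Lambda\,\bar\phi(t)^\alpha\sum_{j<n}t^{j\alpha}\le2^\alpha\Lambda\,h(t)\,(1-t^{n\alpha}).$$
Given $s\le t$, take the least $n$ with $t^n\le s$. Then $t^n\ge s^2$, so that $1-t^{n\alpha}\le2(1-s^\alpha)$. Since $\phi(s)\le\bar\phi(t^n)$, statement (ii) follows.

(ii) $\Rightarrow$ (iii). By (ii), $\phi(0)<\infty$. Put $r=1/\alpha$ and write $\phi(t)=G(w)$ for $t\in[0,1]$, where $w=(1-t^\alpha)^r$. The function $G$ is continuous and nondecreasing on $[0,1]$, with $G(0)=0$. Monotonicity and (ii) give
$$G(w')\le G(w)\,(1+B^rw'/w)\qquad\text{for all }w'\text{ and all }w>0 .$$
The right side is affine in $w'$. Hence the least concave majorant $\widehat G$ of $G$ satisfies $G\le\widehat G\le(1+B^r)G$. It is nondecreasing and tends to $0$ at $0$. Like every such concave function, it has a representation
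$$\widehat G(w)=\int_{(0,1]}\min\{1,w/\sigma^r\}\,\mathrm dm(\sigma)$$
with a finite measure $m$.

Put $s=1-t^\alpha$ and $z(\omega)=1-t^{\alpha(1+i\omega)}=1-(1-s)^{1+i\omega}$. Let $\nu_\sigma$ be the uniform distribution on $[0,\pi/(2\sigma)]$. We claim that
$$\tfrac12\min\{1,s/\sigma\}\le\|z\|_{L_r(\nu_\sigma)}\le2\min\{1,s/\sigma\}. \tag{8}$$
The cases $s=0$ and $s=1$ are trivial. The upper bound follows from $|z|\le2$ and $|z|\le|1+i\omega|\,s\le2s/\sigma$.

For the lower bound put $v=-\ln(1-s)$, so that $(2-s)v\ge2s$. We have
$$|z|^2=s^2+4(1-s)\sin^2(\omega v/2)\ge(2-s)^2\sin^2(\omega v/2).$$
The mean of $|\sin|$ over an interval $[0,y]$ is at least $\min\{y/\pi,1/2\}$. Consequently
$$\|z\|_{L_r(\nu_\sigma)}\ge\|z\|_{L_1(\nu_\sigma)}\ge(2-s)\min\{v/(4\sigma),1/2\},$$
which proves (8).

Raise (8) to the power $r$, recall that $s^r=w$, and integrate with respect to $m$. For $\nu_0=\int\nu_\sigma\,\mathrm dm(\sigma)$ we get
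$$2^{-r}\phi(t)\le\int|z|^r\,\mathrm d\nu_0\le2^r(1+B^r)\,\phi(t),\qquad0\le t\le1.$$
The integrands in (1) and (7) are symmetric and homogeneous in $(f,g)$. Thus (iii) holds with $\nu=\nu_0/(2^r(1+B^r))$ and the stated $\Gamma$. $\square$

In particular, the triangle inequality alone forces $\sqrt{D_\phi}$ to be a Hilbert space distance up to an absolute constant. We do not claim that the constants 20 and 12 are optimal.

### *3.3 General gauges and length metrics*

**Theorem 3** *(a) $\Psi(D_\phi)$ is a metric for some gauge $\Psi$ if and only if $\phi=\phi^*$ and $M<\infty$.*

*(b) For a gauge $\Psi$, the function $\Psi(D_\phi)$ is a length metric on $\mathbb P$ if and only if it is a positive multiple of the total variation or of the Bhattacharyya angle. Then $\phi$ is a multiple of $|t-1|$ or of $(\sqrt t-1)^2$, respectively.*

No differentiability of $\phi$ or $\Psi$ is assumed. We first treat the unbounded divergences.

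**Lemma 1** *Let $M=\infty$ and $0<c,\eta<\infty$. There are two-point distributions $P,R,Q$ with $D_\phi(P,R)<\eta$, $D_\phi(R,Q)<\eta$ and $|D_\phi(P,Q)-c|<\eta$.*

*Proof.* Reversing the triple interchanges $\phi$ and $\phi^*$, so let $\phi(0)=\infty$. Fix $0<s<\min\{1,\eta/c\}$, put $\varepsilon=c/\phi(st)$, and take $P=P_{\varepsilon st}$, $R=P_{\varepsilon s}$, $Q=P_\varepsilon$. For $t\to0$ we have $\varepsilon\to0$ and
$$D_\phi(P,Q)\to c,\qquad D_\phi(R,Q)\to0,\qquad D_\phi(P,R)=\varepsilon s\phi(t)+o(1)\le sc+o(1).\qquad\square$$

*Proof of Theorem 3(a).* Symmetry is necessary because $\Psi$ is injective. Boundedness is necessary by Lemma 1.

Conversely, let $\phi=\phi^*$ and $M<\infty$. On the compact simplex $x+y+z=1$, the continuous function $\ell(x,z)-\ell(x,y)$ vanishes wherever $\ell(y,z)$ does. Hence for every $\eta>0$ there is $C_\eta\geq 0$ such that
$$\ell(x,z)\le\ell(x,y)+\eta(x+y+z)+C_\eta\ell(y,z),\qquad x,y,z\ge0 .$$
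Integration gives
$$D_\phi(P,Q)\le D_\phi(P,R)+\zeta(D_\phi(R,Q)),\qquad\zeta(v)=\inf_{\eta>0}\,(3\eta+C_\eta v).$$
The function $\zeta$ is nondecreasing and tends to $0$ at $0$.

Choose $v_0=M$ and $0<v_{n+1}\le v_n/3$ with $v_{n+1}+\zeta(v_{n+1})\le v_n$. Put $\Psi(0)=0$ and $\Psi(v_n)=2^{-n/2}$, interpolate linearly, and let $\Psi=1$ on $[M,\infty)$. Each interpolation interval is at most half as long as the preceding one, so $\Psi$ is concave. Its restriction to $[0,M]$ is a gauge.

Moreover, $\Psi(v+\zeta(v))\le2\Psi(v)$. This is clear for $v\ge v_1$. For $v\in[v_{n+1},v_n]$ with $n\ge1$, it follows from $v+\zeta(v)\le v_{n-1}$.

Let $u=D_\phi(P,R)$ and $v=D_\phi(R,Q)$. By symmetry we may assume $v\le u$. Concavity then gives
$$\Psi(D_\phi(P,Q))-\Psi(u)\le\Psi(u+\zeta(v))-\Psi(u)\le\Psi(v+\zeta(v))-\Psi(v)\le\Psi(v).\qquad\square$$

*Proof of Theorem 3(b).* The total variation is attained along segments. The angle is attained along arcs of great circles joining $\sqrt f$ and $\sqrt g$ in $L_2(\lambda)$. So both are length metrics.

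Conversely, let $d=\Psi(D_\phi)$ be a length metric. By (a), $\phi=\phi^*$ and $M<\infty$. Rescaling $\phi$ and adjusting $\Psi$, we may assume $L(0,1)=1$.

*Step 1: additivity.* Quantization gives $b(P(E),Q(E))\le D_\phi(P,Q)$. The function $b$ is continuous on $[0,1]^2$ and positive off the diagonal, so $P\mapsto P(E)$ is $d$-continuous. If $u\le v\le w$, every curve from $P_u$ to $P_w$ therefore contains a point $R$ with $R(E)=v$. Its length is at least
$$d(P_u,R)+d(R,P_w)\ge d(P_u,P_v)+d(P_v,P_w).$$
Hence $d$ is additive along the two-point family. The function $e(u)=d(P_0,P_u)$ is continuous and strictly increasing, and
$$\Psi(b(u,v))=|e(v)-e(u)|. \tag{9}$$

*Step 2: the form of $L$.* We adapt the argument by which Bohnenblust (1940) characterized the $L_p$-norms. The function $L(x,\cdot)$ increases continuously and strictly from $0$ to $\infty$ on $[x,\infty)$. So the rules $c_0=0$ and $L(c_n,c_{n+1})=1$ determine a unique increasing sequence, with $c_1=1$.

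For fixed $n$ and small $\varepsilon$ define $u_n$ by $e(u_n)=n\,e(\varepsilon)$. By (9),
$$b(u_m,u_{m+n})=b(0,u_n),$$
and in particular $b(u_n,u_{n+1})/\varepsilon\to1$.

We show by induction that $u_n/\varepsilon\to c_n$. Suppose this holds for $n$, and let $c_n<y_1<c_{n+1}<y_2$. By (2), $b(u_n,\varepsilon y_1)/\varepsilon$ has a limit below $1$, and $b(u_n,\varepsilon y_2)/\varepsilon$ has a limit above $1$. Since $b(u_n,\cdot)$ increases on $[u_n,1]$, we have $y_1<u_{n+1}/\varepsilon<y_2$ for small $\varepsilon$, as required.

In the limit we obtain $L(c_m,c_{m+n})=c_n$. By homogeneity, for $m\geq1$ the sequence $(c_{jm}/c_m)_{j\ge0}$ satisfies the rules defining $(c_j)$. Thus $c_{jm}=c_jc_m$. An increasing completely multiplicative sequence is a power, so $c_n=n^r$ with $r>0$. Homogeneity and continuity now give
$$L(x,y)=\left|x^{1/r}-y^{1/r}\right|^r .$$
Convexity requires $L(t,1)\le1-t$ on $[0,1]$, so $r\ge1$. If $r=1$, then $\phi$ is a multiple of $|t-1|$. If $r>1$, then $L(x,y)\ge k|x-y|$ forces $k=0$, and so $\ell=L$.

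*Step 3: if $r>1$, then $r=2$.* Equip the plane with the norm $(|x|^r+|y|^r)^{1/r}$. The points $(u^{1/r},(1-u)^{1/r})$ form a quarter of its unit circle. The chord between the parameters $u<v$ has length $b(u,v)^{1/r}$, which by (9) depends only on $e(v)-e(u)$. Comparison of inscribed polygons shows that the arc length is also a function of $e(v)-e(u)$, and this function is strictly increasing. Hence arcs of equal length have chords of equal length.

Consider first the arc $y=(1-x^r)^{1/r}$, $0\le x\le\delta$, and put $q=r(r-1)+1$. We have $|y'|^r\sim x^{q-1}$ and $1-y\sim x^r/r$ for $x\to0$. The lengths of the arc and of its chord are therefore
$$\delta+\frac{1+o(1)}{r\,q}\,\delta^q\qquad\text{and}\qquad\delta+\frac{1+o(1)}{r\cdot r^r}\,\delta^q .$$
The Bernoulli inequality gives $r^r>q$, so the difference has the exact order $\delta^q$.

Near its midpoint the curve has the form $(w(x)+x,\,w(x)-x)$, where $w$ is smooth and even and $w''(0)=-(r-1)/w(0)\ne0$. The chord of the arc $|x|\le\delta$ has length $2^{1+1/r}\delta$. The speed along this arc is
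$$\left((1+w')^r+(1-w')^r\right)^{1/r}=2^{1/r}\left(1+\tfrac{r-1}2\,w'^2+O(w'^4)\right).$$
Here the difference between arc and chord has the exact order $\delta^3$.

In both places the arc length has the exact order $\delta$. Hence $q=3$, that is, $r=2$.

We have shown that $d$ is an increasing function of the total variation or of the angle. Each of these is additive along the two-point family and takes all its values there. By Step 1 the function in question is additive, and hence linear. $\square$

If $D_\phi$ itself is a metric, then joint convexity makes it a length metric. Part (b) thus contains the theorem of Khosravifard, *et al.* (2007).

### *3.4 Positive definite functions and Hilbertian metrics*

A kernel is called *positive definite* if all its finite matrices are symmetric and positive semidefinite.

**Theorem 4** *Let $\mathcal A$ be infinite and let $K:[0,M]\to\mathbb R$ be continuous and nonconstant. The kernel $K(D_\phi(P,Q))$ is positive definite on $\mathbb P$ if and only if $M<\infty$,*
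$$\phi(t)=\frac M2\int\left|1-t^{(1+i\omega)/2}\right|^2\mathrm d\nu(\omega) \tag{10}$$
*for a probability measure $\nu$ on $[0,\infty)$, and*
$$K(u)=\sum_{j\ge0}a_j\,(1-u/M)^j,\qquad a_j\ge0,\quad\sum_ja_j<\infty. \tag{11}$$
*For a gauge $\Psi$, the function $\Psi(D_\phi)$ is a Hilbertian metric if and only if $M<\infty$, (10) holds, and $\Psi^2=K(0)-K$ for some $K$ of the form (11).*

*Proof.* Under (10),
$$1-\frac{D_\phi(P,Q)}M=\operatorname{Re}\iint f^{(1+i\omega)/2}\,\overline{g^{(1+i\omega)/2}}\,\mathrm d\lambda\,\mathrm d\nu(\omega).$$
This kernel is positive definite, and so are its powers by the Schur product theorem. Further, whenever $K(D_\phi)$ is positive definite, $(K(0)-K(D_\phi))^{1/2}$ is a distance between points of a Hilbert space. This proves both sufficiency statements.

Now let $K(D_\phi)$ be positive definite. If $M=\infty$, the triangle inequality for the distance just mentioned and Lemma 1 give $K(c)=K(0)$ for all $c<\infty$. Since $K$ is continuous and nonconstant, we conclude that $M<\infty$.

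The $\sigma$-field $\mathcal A$ contains infinitely many disjoint nonempty events. We choose one point in each and use only finitely supported measures on these points. Put
$$F(x)=K(M(1-x)),\qquad A(x,y)=\frac{\phi^*(0)\,x+\phi(0)\,y-\ell(x,y)}M .$$
The function $A$ is homogeneous, with $A(x,0)=A(0,y)=0$ and $A(x,x)=x$. For measures $\mu,\mu'$ let $A(\mu,\mu')=\sum_zA(\mu\{z\},\mu'\{z\})$. For distributions this equals $1-D_\phi/M$.

*Step 1: subprobability measures.* Let $\mu_1,\dots,\mu_n$ have masses at most $1$, and let $c_1,\dots,c_n$ be real. Take $N$ copies of each $\mu_i$. Complete every copy to a distribution by putting the missing mass at a new point of its own, and give it the coefficient $c_i/N$. The new points affect only the diagonal terms of the quadratic form, which contribute $O(1/N)$. Letting $N\to\infty$, we get
$$\sum_{i,i'}c_ic_{i'}F(A(\mu_i,\mu_{i'}))\ge0. \tag{12}$$

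*Step 2: the form of $K$.* Let $0\le j\le n$, and label $2j$ points by the pairs $(i,\pm1)$, $1\le i\le j$. For $\xi\in\{-1,1\}^j$ let $\mu_\xi$ put the mass $1/n$ at each point $(i,\xi_i)$, and let $c_\xi=\prod_i\xi_i$. Then $nA(\mu_\xi,\mu_{\xi'})$ is the number of coordinates in which $\xi$ and $\xi'$ agree. After division by $2^j$, inequality (12) reads
$$\Delta_{nj}=\sum_{i=0}^j(-1)^{j-i}\binom jiF(i/n)\ge0 .$$
The $n$-th Bernstein polynomial of $F$ equals $\sum_j\binom nj\Delta_{nj}x^j$. Its coefficients are nonnegative with sum $F(1)$, and these polynomials converge to $F$.

Along a subsequence all the coefficients converge. Hence $F(x)=\sum_ja_jx^j$ on $[0,1)$ with $a_j\ge0$, and by continuity this holds also at $x=1$. This proves (11). Since $K$ is nonconstant, it is injective. Symmetry of the kernel therefore gives $\phi=\phi^*$.

*Step 3: the form of $\phi$.* Let $x_i\ge0$ and $\sum_ic_i=0$. Let $\mu_i$ put the mass $1/2$ at one fixed point and the mass $\varepsilon x_i$ at another. By (12),
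$$\sum_{i,i'}c_ic_{i'}\left[F\left(\tfrac12+\varepsilon A(x_i,x_{i'})\right)-F\left(\tfrac12\right)\right]\ge0 .$$
As $F'(1/2)>0$, dividing by $\varepsilon\to0$ gives $\sum c_ic_{i'}A(x_i,x_{i'})\ge0$. The constraint $\sum_ic_i=0$ can be removed by adjoining $x_0=0$, where $A$ vanishes. So $A$ is positive definite.

By homogeneity, $A(x,y)=\sqrt{xy}\,\chi(\ln x-\ln y)$ for $x,y>0$. Here $\chi$ is real, even, continuous and positive definite, with $\chi(0)=1$. The Bochner theorem gives $\chi(v)=\int\cos(\omega v/2)\,\mathrm d\nu(\omega)$, which is (10).

*Step 4: Hilbertian metrics.* Let $d=\Psi(D_\phi)$ be a Hilbertian metric. Then $M<\infty$ by Theorem 3, and the quadratic form of $d^2$ is nonpositive for coefficients with zero sum.

Take finitely supported distributions $Q_i$ with arbitrary coefficients $c_i$. Adjoin $N$ new point masses, each with the coefficient $-\sum_ic_i/N$. Each of them has the distance $\Psi(M)$ from all the other distributions considered. Letting $N\to\infty$ gives
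$$\sum_{i,i'}c_ic_{i'}\left(\Psi(M)^2-d(Q_i,Q_{i'})^2\right)\ge0 .$$
Steps 1–3 therefore apply to $K=\Psi(M)^2-\Psi^2$. $\square$

The class (10) is that of Fuglede (2005), and (11) is the analogue of the expansion of Schoenberg (1942). Theorem 4 shows that no gauge enlarges this class, and that the evident kernels are the only ones. For example, no nonconstant continuous function on $[0,\infty]$ turns the symmetrized information divergence into a positive definite kernel on $\mathbb P$.

The class is strictly smaller than that of the squared metrics. Let $\phi=\phi^*$ be given on $[0,1]$ by
$$\phi(t)=(1-t)^2+\tfrac15\left(\tfrac12-t\right)_+ .$$
Differentiation shows that (3) is nondecreasing for $\alpha=1/2$, so $\sqrt{D_\phi}$ is a metric. If (10) held, the quadratic behavior at $1$ would give $\nu$ a finite second moment. Then $\phi$ would be differentiable at $1/2$, which it is not. Thus no gauge makes this divergence Hilbertian, and the factor 12 in Theorem 2 cannot be replaced by 1.

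### *3.5 Density matrices*

By convexity there are unique measures $m_1,m_2$ on $[1,\infty)$ with
$$\phi(t)=\int(t-\gamma)_+\,\mathrm dm_1(\gamma)+\int(1-\gamma t)_+\,\mathrm dm_2(\gamma).$$
Let $\rho,\sigma$ be density matrices, that is, positive semidefinite matrices of trace one. Following Hirche and Tomamichel (2024), put
$$D_\phi(\rho,\sigma)=\int\operatorname{tr}(\rho-\gamma\sigma)_+\,\mathrm dm_1(\gamma)+\int\operatorname{tr}(\sigma-\gamma\rho)_+\,\mathrm dm_2(\gamma). \tag{13}$$
With densities and integrals in place of matrices and traces, this is (1).

**Theorem 5** *For any density matrices $\rho,\tau,\sigma$ of the same order there are distributions $P,R,Q$ on the real line such that, for every $\phi$,*
$$D_\phi(\rho,\tau)=D_\phi(P,R),\qquad D_\phi(\tau,\sigma)=D_\phi(R,Q),\qquad D_\phi(\rho,\sigma)\le D_\phi(P,Q).$$
*Hence every power or gauge of $D_\phi$ which satisfies the triangle inequality for distributions on the line satisfies it also for (13). Theorems 1 and 3(a) hold for density matrices of any order at least two.*

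The proof composes Neyman–Pearson curves, an idea used for group privacy by Dong, *et al.* (2022).

*Proof.* For $a\in[0,1]$ let
$$N_1(a)=\max\{\operatorname{tr}\tau T:\ 0\le T\le I,\ \operatorname{tr}\rho T\le a\}.$$
This function is concave, continuous and nondecreasing, with $N_1(1)=1$. For $\gamma\ge0$ it satisfies
$$\max_a\,(N_1(a)-\gamma a)=\operatorname{tr}(\tau-\gamma\rho)_+ .$$
Define $N_2$ in the same way, with $(\tau,\sigma)$ in place of $(\rho,\tau)$.

We specify three continuous distribution functions on $[-2,1]$, all vanishing at $-2$. Let $F_P(x)=x_+$. Let $F_R$ vanish on $[-2,-1]$, be linear on $[-1,0]$, and equal $N_1$ on $[0,1]$. Let $F_Q$ be linear on $[-2,-1]$ and equal $N_2\circ F_R$ on $[-1,1]$.

The likelihood ratio of $R$ to $P$ is $N_1'$ on $(0,1]$ and can be taken infinite to the left. That of $Q$ to $R$ is $N_2'\circ F_R$ on $(-1,1]$ and can be taken infinite to the left. Both ratios are nonincreasing, so the following suprema are attained on half-lines:
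$$\sup_A\,(R(A)-\gamma P(A))=\operatorname{tr}(\tau-\gamma\rho)_+,\qquad\sup_A\,(Q(A)-\gamma R(A))=\operatorname{tr}(\sigma-\gamma\tau)_+ .$$
If $0\le T\le I$ and $a=\operatorname{tr}\rho T$, then $\operatorname{tr}\sigma T\le N_2(N_1(a))=F_Q(a)$. Therefore
$$\sup_A\,(Q(A)-\gamma P(A))\ge\operatorname{tr}(\sigma-\gamma\rho)_+ .$$
The corresponding relations for the reversed pairs follow from the identity
$$\operatorname{tr}(\rho-\gamma\sigma)_+=1-\gamma+\gamma\operatorname{tr}(\sigma-\rho/\gamma)_+,\qquad\gamma>0,$$
and its classical counterpart. Integration in (13) gives the three asserted relations.

These relations transfer the triangle inequality and the positivity of the divergence. If $\phi=\phi^*$, then $m_1=m_2$, so (13) is symmetric. The necessary conditions follow by restriction to diagonal matrices. $\square$

The formula of Frenkel (2023) states that (13) with $\phi(t)=t\ln t-t+1$ is the quantum relative entropy. The proof above shows that $\operatorname{tr}(a\rho+a'\tau)_+$ equals its classical counterpart for $(P,R)$, for all real $a,a'$. Applying Frenkel's formula to the pairs $(\rho,(\rho+\tau)/2)$ and $(\tau,(\rho+\tau)/2)$, we see that the quantum Jensen–Shannon divergence is a special case of (13). The theorem of Virosztek (2021) and Sra (2021) is therefore the instance of Theorem 5 belonging to the classical Jensen–Shannon metric.

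### *3.6 Consequences for the Barron estimator*

Let $Q$ have a Lebesgue density $g$ on the line, which is divided into $m_n$ intervals of equal $Q$-probability. Suppose that $X_{nj}$ of $n$ independent observations from $P$ fall in the $j$-th interval. On this interval the Barron estimator $\widetilde Q_n$ has the density $m_n(X_{nj}+1)\,g/(n+m_n)$.

To pass from reduced to non-reduced errors, Hobza (n.d.) required, for some $\alpha>0$ and all triples of distributions,
$$D_\phi(P',Q')^\alpha\le D_\phi(P',R')^\alpha+D_\phi(Q',R')^\alpha. \tag{14}$$
He also required $\mathrm dP/\mathrm dQ\in L_3(Q)$ and a uniform integrability condition on the partitions.

**Corollary 1** *Let $\phi$ be twice continuously differentiable near $1$, with $\phi''(1)>0$. Then (14) holds for some $\alpha>0$ if and only if $\phi=\phi^*$ and the H-assumption holds. In that case the expectation of $D_\phi(\widetilde Q_n,P)$ tends to zero for every $P\ll Q$, provided that $m_n\to\infty$ and $m_n/n\to0$.*

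*Proof.* The choice $R'=P'$ in (14) gives symmetry. So (14) is equivalent to (4) together with $\phi=\phi^*$. Since $\phi(t^2)/\phi(t)\to4$ for $t\to1$, the first statement follows from Theorem 1. The second follows from $D_\phi\le MV$ and from the consistency of $\widetilde Q_n$ in expected total variation for every $P\ll Q$ (Barron, *et al.*, 1992). $\square$

The moment and uniform integrability conditions can thus be omitted from the metric passage to non-reduced divergences. On the other hand, Theorem 3 shows that no choice of gauge extends this method to the unbounded divergences covered by Hobza's results in quantized models.

## REFERENCES

Barron, A.R., Györfi, L. and van der Meulen, E.C. (1992). Distribution estimation consistent in total variation and in two types of information divergence, *IEEE Transactions on Information Theory*, vol. **38**, pp. 1437-1454.

Bohnenblust, F. (1940). An axiomatic characterization of $L_p$-spaces, *Duke Mathematical Journal*, vol. **6**, pp. 627-640.

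Bretagnolle, J. and Dacunha-Castelle, D. (1969). Application de l'étude de certaines formes linéaires aléatoires au plongement d'espaces de Banach dans des espaces $L^p$, *Ann. Sci. École Norm. Sup.*, vol. **2**, pp. 437-480.

Csiszár, I. and Fischer, J. (1962). Informationsentfernungen im Raum der Wahrscheinlichkeitsverteilungen, *Publ. Math. Inst. Hungar. Acad. Sci.*, vol. **7**, pp. 159-180.

De Ponti, N. (2020). Metric properties of homogeneous and spatially inhomogeneous $F$-divergences, *IEEE Transactions on Information Theory*, vol. **66**; arXiv:1902.06305.

Dong, J., Roth, A. and Su, W.J. (2022). Gaussian differential privacy, *Journal of the Royal Statistical Society B*, vol. **84**, pp. 3-37.

Endres, D.M. and Schindelin, J.E. (2003). A new metric for probability distributions, *IEEE Transactions on Information Theory*, vol. **49**, pp. 1858-1860.

Frenkel, P.E. (2023). Integral formula for quantum relative entropy implies data processing inequality, *Quantum*, vol. **7**, article 1102.

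Fuglede, B. (2005). Spirals in Hilbert space: with an application in information theory, *Expositiones Mathematicae*, vol. **23**, pp. 23-45.

Hein, M. and Bousquet, O. (2005). Hilbertian metrics and positive definite kernels on probability measures, *Proceedings of AISTATS 2005*.

Hirche, C. and Tomamichel, M. (2024). Quantum Rényi and $f$-divergences from integral representations, *Communications in Mathematical Physics*, vol. **405**, article 208.

Hobza, T. (n.d.). *Consistency of $\phi$-divergence errors of Barron density estimates*, Institute of Information Theory and Automation, Prague.

Kafka, P., Österreicher, F. and Vincze, I. (1991). On powers of $f$-divergences defining a distance, *Studia Sci. Math. Hungar.*, vol. **26**, pp. 415-422.

Khosravifard, M., Fooladivanda, D. and Gulliver, T.A. (2007). Confliction of the convexity and metric properties in $f$-divergences, *IEICE Transactions on Fundamentals*, vol. **E90-A**, pp. 1848-1853.

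Liese, F. and Vajda, I. (2006). On divergences and informations in statistics and information theory, *IEEE Transactions on Information Theory*, vol. **52**, pp. 4394-4412.

Österreicher, F. and Vajda, I. (2003). A new class of metric divergences on probability spaces and its applicability in statistics, *Annals of the Institute of Statistical Mathematics*, vol. **55**, pp. 639-653.

Schoenberg, I.J. (1942). Positive definite functions on spheres, *Duke Mathematical Journal*, vol. **9**, pp. 96-108.

Sra, S. (2021). Metrics induced by Jensen-Shannon and related divergences on positive definite matrices, *Linear Algebra and its Applications*, vol. **616**, pp. 125-138.

Vajda, I. (2009). On metric divergences of probability measures, *Kybernetika*, vol. **45**, pp. 885-900.

Virosztek, D. (2021). The metric property of the quantum Jensen-Shannon divergence, *Advances in Mathematics*, vol. **380**, article 107595.
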